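\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}

\def\R{{\mathbb R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\P{\mathcal{P}}
\def\Y{\mathcal{Y}}
\def\L{\mathcal{L}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\newcommand\ip[2]{\left\langle #1,\,#2\right\rangle}

\begin{document}

\title{Chains of Transformations and the Number of\\ Lossy Steps in Statistical Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observations that pass through a chain of transformations, such as the layers of a network, and ask how many steps can increase the minimum risk by more than $\delta$ for some bounded loss function. The loss may change from step to step. If the chain loses $J$ nats of information about the label, the mutual information bound on the excess risk allows order $J/\delta^2$ such steps. We show that for any fixed number of labels the true order is $\delta^{-3/2}$. More precisely, for $M$ labels, $K$ actions and $J\le1$, the maximal number is, up to universal constants,
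\[
\min\big\{J/\delta^2,\ (M\min\{M,\log K\})^{1/4}(J/\delta^2)^{3/4}\big\},
\]
provided that $J/\delta^2$ exceeds a universal constant. The upper bound follows from a new excess risk inequality that combines mutual information with the maximal correlation between the posterior distribution and a Gaussian vector. We also prove the exponent $3/2$ for regression with convex Lipschitz losses, without any assumption on mutual information, and give applications to feature selection and deep learning.
\end{abstract}

\section{Introduction}

Let $Y$ be a random variable with range $\Y$ and let $X$ be an observation. A decision problem consists of an action set $\A$ and a measurable loss function $\ell:\Y\times\A\to\R_+$. Its minimum risk is
\[
L_\ell^*(Y|X)=\inf_{\psi}\EXP[\ell(Y,\psi(X))],
\]
where $\psi$ ranges over the measurable $\A$-valued rules. Suppose that $Z$ is a possibly randomized transformation of $X$, so that $Y\to X\to Z$ is a Markov chain. For a class $\L$ of losses, put
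\[
\Delta_\L(X,Z)=\sup_{\ell\in\L}\big(L^*_\ell(Y|Z)-L^*_\ell(Y|X)\big).
\]
Gy\"orfi, Linder and Walk \cite{GLW} call the transformation \emph{universally $\delta$-lossless} for $\L$ if $\Delta_\L(X,Z)\le\delta$.

Data are often transformed many times. A network applies one layer after another, and backward elimination removes one feature after another. This leads to the following definition.

\begin{defin}[$\delta$-lossy step]
A \emph{chain} is a sequence of observations $Z_0,\dots,Z_n$, with values in Polish spaces, such that $Y\to Z_0\to\cdots\to Z_n$ is a Markov chain. Its $i$th step is \emph{$\delta$-lossy} for $\L$ if $\Delta_\L(Z_{i-1},Z_i)>\delta$.
\end{defin}

We ask how many steps of a chain can be $\delta$-lossy. Except in Section~\ref{sec-regr}, we take $\Y=\{1,\dots,M\}$ with $M\ge2$. For $2\le K\le\infty$, let $\L_K$ be the class of $[0,1]$-valued losses with at most $K$ actions, and write $\Delta_K=\Delta_{\L_K}$. The choice $K=M$ is the setting of \cite{GLW}, where $\A=\Y$. The choice $K=\infty$ places no restriction on the action set. Logarithms are natural unless a base is shown.

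For a single loss the excess risks telescope, and there are at most $1/\delta$ lossy steps. For the whole class, different steps may harm different losses. A first answer comes from \cite[Corollary~1]{GLW}:
\begin{equation}\label{eq-pinsker}
\Delta_K(X,Z)^2\le\tfrac12\big(I(Y;X)-I(Y;Z)\big).
\end{equation}
If $J=I(Y;Z_0)-I(Y;Z_n)$ denotes the information lost by the chain, then
\begin{equation}\label{eq-squares}
\sum_{i=1}^n\Delta_K(Z_{i-1},Z_i)^2\le J/2,
\end{equation}
so at most $J/(2\delta^2)$ steps are $\delta$-lossy. Inequality \eqref{eq-pinsker} is asymptotically tight already when one discards a very noisy copy of a fair bit $Y$. One might therefore expect this count to have the right order.

We show that it does not. Define
\[
\omega=\omega(M,K)=\min\big\{M,\sqrt{2M\log K}\big\}.
\]
In the first part of the paper we prove that, if $K\ge M$ or $J\le1$, every chain satisfies
\begin{equation}\label{eq-main}
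\sum_{i=1}^n\Delta_K(Z_{i-1},Z_i)^{3/2}\le27\sqrt\omega\,J^{3/4}.
\end{equation}
The exponent $3/2$ is the same for every $M$, although the posterior distribution moves in a set of dimension $M-1$. In the second part we show that for $J\le1$ the better of \eqref{eq-squares} and \eqref{eq-main} gives the right count, up to a universal constant, simultaneously in $M$, $K$, $J$ and $\delta$.

\medskip
\noindent\emph{Relationship with prior work:}

Bounds of the type \eqref{eq-pinsker} were developed by Xu and Raginsky \cite{XuRa22} and in \cite{GLW}, and were extended to other divergences by Omanwar et al.\ \cite{OAL}. The quantity $\Delta_\infty$ is the prior-weighted deficiency of Le Cam's theory; see Torgersen \cite{Tor91} and van Rooyen and Williamson \cite{RoWi14}. Deficiencies between consecutive members of a chain have been studied when each step removes one of several i.i.d.\ observations; see Le Cam \cite{LeC74} and Wiklund \cite{Wik20}. For arbitrary chains we know of no earlier improvement of the exponent in \eqref{eq-squares}.

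The usual route to \eqref{eq-squares} passes through the expected $\ell_1$ distance between consecutive posteriors. The sum of these distances is the variation of a martingale, studied by Mertens and Zamir \cite{MeZa77}. Neyman \cite{Ney13} showed that its maximal order is $\sqrt{n\log M}$ for $M\le2^n$. By contrast, \eqref{eq-main} implies that the sum of the excess risks is $O(n^{1/3})$ for fixed $M$. Thus \eqref{eq-main} cannot be obtained by that route.

The closest earlier idea comes from a different subject. To show that $n$ blocks can overhang a table by only $O(n^{1/3})$, Paterson et al.\ \cite{PPTWZ} played two increasing functionals of a distribution on the line against each other: the second moment and the mean distance between two independent samples. We borrow the strategy of using two functionals. Their argument concerns moves of mass within a unit interval, whereas we need an inequality for arbitrary transformations and losses, with the right dependence on the dimension. Our second functional is the maximal correlation of optimal transport (see Ekeland et al.\ \cite{EGH}), whose one-dimensional Gaussian version appears in De Meyer's work \cite{DeM10} on martingales of maximal variation. Other borrowed tools are credited where they are used.

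\medskip
\noindent\emph{Organization:}

Section~\ref{sec-upper} proves an excess risk bound for one transformation and deduces \eqref{eq-main}. Section~\ref{sec-count} states the lower bound and determines the maximal number of lossy steps. Section~\ref{sec-appl} treats feature selection, regression and deep learning. The construction for the lower bound is deferred to Section~\ref{sec-proof}, and Section~\ref{sec-concl} describes what remains open.

\section{Excess risk along a chain}\label{sec-upper}

We first introduce a measure of information that, like mutual information, can only decrease along a chain. We then show that a step with a large excess risk and a small loss of mutual information must lose much of this second quantity.

\subsection{Preliminaries on Gaussian maximal correlation}

Let $G$ be a standard Gaussian vector in $\R^d$, and let $\|\cdot\|$ be the Euclidean norm. The Gaussian width of a bounded set $\C\subset\R^d$ is $w(\C)=\EXP\sup_{a\in\C}\ip{G}{a}$. We use the standard maximal inequality
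\begin{equation}\label{eq-max}
\EXP\max_{k\le N}U_k\le\sigma\sqrt{2\log N}
\end{equation}
for centered $\sigma^2$-subgaussian random variables $U_1,\dots,U_N$ \cite[Section~2.5]{BLM}.

Let $\P\subset\R^d$ be a convex polytope. For a continuous $\phi:\P\to\R$ and a random vector $V$ in $\P$, define
\[
\Lambda(\phi)=\EXP\max_{x\in\P}\big(\ip{G}{x}-\phi(x)\big),\qquad
\Gamma(V)=\inf_\phi\big(\EXP\phi(V)+\Lambda(\phi)\big).
\]
By Kantorovich duality, $\Gamma(V)$ is the largest value of $\EXP\ip{G}{V}$ over all couplings of $G$ and $V$. We will only need the definition above.

Taking $x=V$ independent of $G$ shows that $\Gamma(V)\ge0$, and taking $\phi=0$ shows that $\Gamma(V)\le w(\P)$. The infimum may be restricted to convex $\phi$. Indeed, the closed convex envelope of $\phi$ is at most $\phi$, has the same value of $\Lambda$, and is continuous, as is every finite closed convex function on a polytope \cite[Theorem~10.2]{Roc70}. Jensen's inequality therefore gives
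\[
\Gamma(V')\le\Gamma(V)\quad\text{whenever}\quad\EXP[V|V']=V'.
\]

We write $\Gamma(Y;X)=\Gamma(P_{Y|X})$, where the posterior $P_{Y|X}$ is viewed as a random point of the probability simplex in $\R^M$. Then $\Gamma(Y;Z)\le\Gamma(Y;X)$ if $Y\to X\to Z$. Moreover,
\begin{equation}\label{eq-gammaI}
0\le\Gamma(Y;X)\le\sqrt{2I(Y;X)},
\end{equation}
which is a form of the selection bias bound of Russo and Zou \cite{RuZo16}. To verify it, take $\phi(p)=tD(p\|\pi)$, where $D$ is the Kullback--Leibler divergence, $t>0$, and $\pi$ is a strictly positive distribution. Then
\[
\Lambda(\phi)=t\,\EXP\log\sum_y\pi_ye^{G_y/t}\le\frac1{2t},\qquad
\EXP\phi(P_{Y|X})=tI(Y;X)+tD(P_Y\|\pi).
\]
Letting $\pi\to P_Y$ and optimizing over $t$ gives \eqref{eq-gammaI}.

\subsection{A bound for a single transformation}

\begin{theorem}\label{thm-step}
Let $Y\to X\to Z$, and put
\[
\iota=I(Y;X)-I(Y;Z),\qquad\gamma=\Gamma(Y;X)-\Gamma(Y;Z).
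\]
Then for every $0<h\le1$,
\begin{equation}\label{eq-step}
\Delta_K(X,Z)\le\frac{2\iota}{h}+\sqrt{(8h\omega+h^2M)\gamma}\,.
\end{equation}
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item Ignoring the term $h^2M$ and the constraint $h\le 1$, the best choice of $h$ gives a bound of order $(\omega\iota\gamma)^{1/3}$. Both $\iota$ and $\gamma$ telescope along a chain, and this is the source of the exponent $3/2$.
\item The proof approximates the decision problem by one with an exp-concave utility. For such a problem the excess risk is linear in $\iota$, by the argument used for log-optimal portfolios by Barron and Cover \cite{BaCo88}; compare \cite[Theorem~4]{GLW}. The main task is to bound the change in the approximation error when $X$ is replaced by $Z$.
\end{enumerate}

That task is handled by the next lemma. Its proof uses the soft maximum and Gaussian integration by parts, as in Chatterjee's proof \cite{Cha05} of the Sudakov--Fernique inequality.

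\begin{lemma}\label{lem-key}
Let $b:\P\to\R$ be continuous and let $\P_0$ be dense in $\P$. Suppose that a bounded map $v:\P_0\to\R^d$ satisfies $w(v(\P_0))\le W$ and
\begin{equation}\label{eq-twopoint}
(b(x)-b(x'))^2\le\ip{x-x'}{v(x)-v(x')}\quad\text{for all }x,x'\in\P_0.
\end{equation}
If $V$ and $V'$ take values in $\P$ and $\EXP[V|V']=V'$, then
\[
\EXP b(V)-\EXP b(V')\le2\sqrt{W\big(\Gamma(V)-\Gamma(V')\big)}\,.
\]
\end{lemma}

\begin{proof}
We first show that for all continuous $\phi$ and all $\lambda>0$,
\begin{equation}\label{eq-second}
\Lambda(\phi+\lambda b)+\Lambda(\phi-\lambda b)\le2\Lambda(\phi)+W\lambda^2.
\end{equation}
Fix a finite set $S\subset\P_0$ and $\beta>0$, and for real $t$ let
\[
H(t)=\frac1\beta\,\EXP\log\sum_{x\in S}e^{\beta(\ip{G}{x}-\phi(x)-tb(x))}.
\]
Let $\mu_G$ be the distribution on $S$ proportional to the summands, and put $\bar v(G)=\sum_x\mu_G(x)v(x)$. Differentiation gives $\partial\bar v_k/\partial G_k=\beta\operatorname{Cov}_{\mu_G}(x_k,v_k(x))$. Hence
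\begin{align*}
H''(t)&=\frac\beta2\,\EXP\sum_{x,x'}\mu_G(x)\mu_G(x')(b(x)-b(x'))^2\\
&\le\frac\beta2\,\EXP\sum_{x,x'}\mu_G(x)\mu_G(x')\ip{x-x'}{v(x)-v(x')}\\
&=\EXP\sum_{k=1}^d\frac{\partial\bar v_k}{\partial G_k}(G)
=\EXP\ip{G}{\bar v(G)}\le W.
\end{align*}
The last equality is Gaussian integration by parts, which applies since $\bar v$ and its derivatives are bounded. Thus $H(\lambda)+H(-\lambda)\le2H(0)+W\lambda^2$. Let $\beta\to\infty$, and then let $S$ increase to a countable dense subset of $\P_0$. Since $\phi$ and $b$ are continuous, dominated convergence gives \eqref{eq-second}.

Now let $\phi$ be convex. Use $\phi+\lambda b$ in the definition of $\Gamma(V')$ and $\phi-\lambda b$ in that of $\Gamma(V)$. Since $\EXP\phi(V')\le\EXP\phi(V)$, inequality \eqref{eq-second} yields
\[
\Gamma(V')+\Gamma(V)\le2\big(\EXP\phi(V)+\Lambda(\phi)\big)-\lambda\big(\EXP b(V)-\EXP b(V')\big)+W\lambda^2.
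\]
Taking the infimum over $\phi$, we get
\[
\EXP b(V)-\EXP b(V')\le\frac{\Gamma(V)-\Gamma(V')}{\lambda}+W\lambda.
\]
The infimum over $\lambda>0$ is the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-step}]
Let $\P$ be the probability simplex and $\P_0$ its relative interior. Put $P=P_{Y|X}$ and $Q=P_{Y|Z}$. Then $\EXP[P|Q]=Q$ and $\EXP D(P\|Q)=\iota$.

Fix $\ell\in\L_K$, and let $\C\subset[-1,1]^M$ be the closed convex hull of the vectors $1-2\ell(\cdot,\alpha)$, $\alpha\in\A$. By \eqref{eq-max} and the bound $\EXP\|G\|_1\le M$, we have $w(\C)\le\omega$. With $f(p)=\max_{a\in\C}\ip{p}{a}$,
\begin{equation}\label{eq-jensen}
2\big(L_\ell^*(Y|Z)-L_\ell^*(Y|X)\big)=\EXP f(P)-\EXP f(Q).
\end{equation}
The right side is at most $\EXP\|P-Q\|_1\le\sqrt{2\iota}$ by Pinsker's inequality, so \eqref{eq-pinsker} indeed holds for every action set.

Below, scalar functions act on vectors coordinatewise. For $0\le r\le h$, define
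\[
u_r(t)=t-\frac r2t^2,\qquad f_r(p)=\max_{a\in\C}\ip{p}{u_r(a)}.
\]
We write $f=f_h+b$ and bound the contributions of $f_h$ and $b$ to \eqref{eq-jensen} separately.

\smallskip
\emph{The function $f_h$.} Let $\eta=h/4$. On $[-1,1]$ we have $\eta(u_h')^2+u_h''\le0$, so $e^{\eta u_h}$ is concave there. Fix $q\in\P$ and let $\bar a$ attain $f_h(q)$. For $a\in\C$, concavity and the first order optimality condition give
\[
\sum_yq_ye^{\eta(u_h(a_y)-u_h(\bar a_y))}\le1+\eta\sum_yq_yu_h'(\bar a_y)(a_y-\bar a_y)\le1.
\]
The Donsker--Varadhan inequality then gives $\eta\ip{p}{u_h(a)-u_h(\bar a)}\le D(p\|q)$ for all $p$. Hence $f_h(p)\le\ip{p}{u_h(\bar a)}+4D(p\|q)/h$. Averaging over $p=P$ given $Q=q$, and then over $q$, we obtain
\begin{equation}\label{eq-smooth}
\EXP f_h(P)-\EXP f_h(Q)\le4\iota/h.
\end{equation}

\emph{The function $b$.} For $p\in\P_0$ and $r>0$, the maximizer $a_r(p)$ in $f_r(p)$ is unique and therefore continuous in $r$. The function $r\mapsto f_r(p)$ is convex and Lipschitz, with subgradient $-c_r(p)$, where $c_r(p)=\frac12\ip{p}{a_r(p)^2}$. Consequently,
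\[
b(p)=\int_0^hc_r(p)\,dr.
\]
Fix $p,q\in\P_0$, and write $a=a_r(p)$, $a'=a_r(q)$ and $\bar p=(p+q)/2$. The objective in $f_r(p)$ is quadratic and $a$ maximizes it over a convex set, so
\[
\ip{p}{u_r(a)-u_r(a')}\ge\frac r2\ip{p}{(a-a')^2}.
\]
Adding the corresponding inequality for $q$ gives
\[
d_r:=\ip{p-q}{u_r(a)-u_r(a')}\ge r\ip{\bar p}{(a-a')^2}.
\]
Next, we have the identity
\[
c_r(p)-c_r(q)=\tfrac12\ip{\bar p}{a^2-a'^2}+\tfrac14\ip{p-q}{a^2+a'^2-1}.
\]
In absolute value, the first term is at most $\ip{\bar p}{|a-a'|}\le\sqrt{d_r/r}$, and the second is at most $\|p-q\|_1/4$. Integrating over $r$ and applying the Cauchy--Schwarz inequality, we find
\begin{align}
(b(p)-b(q))^2&\le2\Big(\int_0^h\sqrt{d_r/r}\,dr\Big)^2+\frac{h^2}8\|p-q\|_1^2\nonumber\\
&\le4\sqrt h\int_0^h\frac{d_r}{\sqrt r}\,dr+\frac{h^2}8\|p-q\|_1^2.\label{eq-bdiff}
\end{align}
Let $g(p)=\log(1+Mp)$. Apply Pinsker's inequality in both orders to the distributions $(p+1/M)/2$ and $(q+1/M)/2$, and add the results. This gives
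\[
\|p-q\|_1^2\le2\ip{p-q}{g(p)-g(q)}.
\]
Thus \eqref{eq-bdiff} implies \eqref{eq-twopoint} with
\[
v(p)=4\sqrt h\int_0^h\frac{u_r(a_r(p))}{\sqrt r}\,dr+\frac{h^2}4g(p).
\]

It remains to bound the width. Since $\log(1+t)\le\sqrt t$, we have $\|g(p)\|\le\sqrt M$. With $G_y^-=\max\{-G_y,0\}$, it follows that for all $p\in\P_0$,
\[
\ip{G}{v(p)}\le8h\max_{a\in\C}\ip{G}{a}+\frac43h^2\sum_yG_y^-+\frac{h^2}4\sqrt M\,\|G\|.
\]
As $\EXP G_y^-<0.4$ and $\EXP\|G\|\le\sqrt M$, we get $w(v(\P_0))\le8h\omega+h^2M$. Lemma~\ref{lem-key} now gives
\[
\EXP b(P)-\EXP b(Q)\le2\sqrt{(8h\omega+h^2M)\gamma}\,.
\]
Together with \eqref{eq-jensen} and \eqref{eq-smooth}, this proves the theorem.
\end{proof}

\subsection{The bound for chains}

\begin{theorem}\label{thm-chain}
Let $Z_0,\dots,Z_n$ be a chain and let $J=I(Y;Z_0)-I(Y;Z_n)$. If $K\ge M$ or $J\le1$, then
\[
\sum_{i=1}^n\Delta_K(Z_{i-1},Z_i)^{3/2}\le27\sqrt\omega\,J^{3/4}.
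\]
In particular, at most $27\sqrt\omega\,(J/\delta^2)^{3/4}$ steps are $\delta$-lossy for $\L_K$.
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item For the losses on $\Y\times\Y$ considered in \cite{GLW}, we have $\sqrt\omega=(2M\log M)^{1/4}$. For unrestricted action sets, $\sqrt\omega=\sqrt M$. In both cases the theorem applies to every chain.
\item For uniform $Y$, Le Cam's deficiency of $Z$ with respect to $X$, measured in total variation, is at most $M\Delta_\infty(X,Z)$ by the randomization criterion \cite{Tor91,RoWi14}. Hence every family of experiments on a fixed finite parameter set that is totally ordered in Blackwell's sense has finite $3/2$-variation in the Le Cam distance.
\end{enumerate}

\begin{proof}
Consider one step, with excess risk $\Delta$ and with $\iota,\gamma$ as in Theorem~\ref{thm-step}. We claim that
\begin{equation}\label{eq-three}
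\Delta^{3/2}\le16\sqrt{\omega\iota\gamma}+2^{3/2}M^{1/4}\iota^{3/4}\gamma^{1/4}+4\iota.
\end{equation}
If $\Delta\le4\iota$, this follows from $\Delta\le1$. Otherwise $\iota>0$ by \eqref{eq-pinsker}, and we may take $h=4\iota/\Delta$ in \eqref{eq-step}. This gives
\[
\frac{\Delta^2}4\le\frac{32\omega\iota\gamma}\Delta+\frac{16M\iota^2\gamma}{\Delta^2}.
\]
Hence $\Delta^3\le256\omega\iota\gamma$ or $\Delta^4\le128M\iota^2\gamma$. In the second case, multiplying by \eqref{eq-pinsker} gives $\Delta^6\le64M\iota^3\gamma$. In either case \eqref{eq-three} follows.

Suppose first that $Z_n$ is constant, so that $J=I(Y;Z_0)$. The decrements $\iota_i$ of the steps sum to $J$, and by \eqref{eq-gammaI} the decrements $\gamma_i$ sum to at most $\sqrt{2J}$. Summing \eqref{eq-three} and using H\"older's inequality, we obtain
\begin{equation}\label{eq-sum}
\sum_{i=1}^n\Delta_K(Z_{i-1},Z_i)^{3/2}\le19.1\sqrt\omega\,J^{3/4}+3.1M^{1/4}J^{7/8}+4J.
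\end{equation}

In general, condition on $Z_n=z$. For almost every $z$ the sequence is still a chain, and it has the same posteriors, because $P_{Y|Z_i,\dots,Z_n}=P_{Y|Z_i}$. Let $\Delta_i(z)$ be its excess risks and let $J(z)=I(Y;Z_0|Z_n=z)$. The functions $\Delta_i$ are measurable, since a countable family of losses suffices in the supremum. By \eqref{eq-jensen} and the chain rule,
\[
\Delta_K(Z_{i-1},Z_i)\le\EXP\Delta_i(Z_n),\qquad\EXP J(Z_n)=J.
\]
The function $t^{3/2}$ is convex and the right side of \eqref{eq-sum} is concave in $J$. Jensen's inequality therefore extends \eqref{eq-sum} to all chains.

Finally, $\omega^2/M=\min\{M,2\log K\}\ge1$. If $K\ge M$, this quantity is also at least $\log M\ge J$. Under either hypothesis, then, $\omega^2\ge M\max\{1,J\}$. So both $M^{1/4}J^{7/8}$ and $J$ are at most $\sqrt\omega\,J^{3/4}$, and the theorem follows.
\end{proof}

\section{The maximal number of $\delta$-lossy steps}\label{sec-count}

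The next theorem shows that the upper bounds are attained by the simplest chains, those that delete one feature at a time. It is proved in Section~\ref{sec-proof}.

\begin{theorem}\label{thm-lower}
There is a universal constant $c>0$ with the following property. Let $M,K\ge2$, $0<J\le1$ and $0<\delta\le c\sqrt J$. Then there exist
\[
n\ge c\min\big\{J/\delta^2,\ \sqrt\omega\,(J/\delta^2)^{3/4}\big\},
\]
a label $Y\in\{1,\dots,M\}$, and a feature vector $X\in\{-1,0,1\}^n$ with $I(Y;X)\le J$, such that every step of the chain $Z_i=(X^{(1)},\dots,X^{(n-i)})$, $0\le i\le n$, is $\delta$-lossy for $\L_K$.
\end{theorem}

Let $N(M,K,J,\delta)$ be the largest number of $\delta$-lossy steps for $\L_K$ in a chain that loses at most $J$ nats of information about $Y$. No chain loses more than $\log M$ nats.

\begin{cor}\label{cor-count}
Let $c$ be the constant of Theorem~\ref{thm-lower}.
\begin{itemize}
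\item[\rm(a)] If $0<J\le1$, $0<\delta\le c\sqrt J$ and $x=J/\delta^2$, then
\[
c\min\{x,\sqrt\omega\,x^{3/4}\}\le N(M,K,J,\delta)\le27\min\{x,\sqrt\omega\,x^{3/4}\}.
\]
\item[\rm(b)] If $K\ge M$ and $0<\delta\le\min\{c,1/\omega\}$, then
\[
c\sqrt\omega\,\delta^{-3/2}\le N(M,K,\log M,\delta)\le27(\log M)^{3/4}\sqrt\omega\,\delta^{-3/2}.
\]
\end{itemize}
\end{cor}

\begin{proof}
The upper bounds follow from \eqref{eq-squares} and Theorem~\ref{thm-chain}. The lower bounds follow from Theorem~\ref{thm-lower}, applied with $J=1$ for part (b).
\end{proof}

In the range of part (a), the count given by mutual information alone has the right order exactly when $M\min\{M,\log K\}$ is at least of order $J/\delta^2$. For $J=1$ this requires order $1/\delta$ labels with unrestricted action sets, and order $1/\delta^2$ labels with two actions.

\section{Applications}\label{sec-appl}

\subsection{Feature selection.}

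For $X=(X^{(1)},\dots,X^{(d)})$ and $S\subset\{1,\dots,d\}$, write $X_S=(X^{(j)},j\in S)$. We look for a small set of features, chosen before the loss is known, that no further $k$ features can improve appreciably.

\begin{cor}\label{cor-select}
Let $K\ge M$, $k\ge1$ and $\delta>0$. There is a set $S$ with
\[
|S|\le27k\sqrt\omega\,I(Y;X)^{3/4}\delta^{-3/2}
\]
such that $L_\ell^*(Y|X_S)\le L_\ell^*(Y|X_{S\cup S'})+\delta$ for all $\ell\in\L_K$ and all $S'$ with $|S'|\le k$.
\end{cor}

\begin{proof}
Start from $S=\emptyset$. As long as some $\ell$ and $S'$ violate the conclusion, replace $S$ by $S\cup S'$. In reverse order, the resulting observations form a chain whose steps are all $\delta$-lossy. Theorem~\ref{thm-chain} bounds their number.
\end{proof}

In particular, for every loss, $X_S$ is within $\delta$ of the best $k$ features for that loss. The same proof applies to any family of statistics of $X$ in place of the subvectors $X_{S'}$. The posterior given the selected statistics is then an omnipredictor for that family in the sense of Gopalan et al.\ \cite{GKRSW}. For fixed $M$ it is found in $O(\delta^{-3/2})$ rounds, while the usual boosting analysis gives $O(\delta^{-2})$ rounds; see, e.g., \cite{OKK}. Our rounds use exact conditioning, so this comparison makes no claim about running time or sample size.

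\subsection{Nonparametric regression.}\label{sec-regr}

Now let $\Y=[0,1]$. For the class of all bounded losses, Theorem~\ref{thm-lower} with large $M$ shows that the order $\delta^{-2}$ cannot be improved. Regularity of the loss restores the smaller exponent.

Let $\L_{\rm Lip}$ consist of the nonnegative losses, with arbitrary action sets, that are $1$-Lipschitz in $y$ for each action. Let $\L_{\rm cvx}$ consist of those that are also convex in $y$. After scaling, the latter class includes the squared, absolute, quantile and Huber losses on $[0,1]^2$.

\begin{theorem}\label{thm-regr}
Let $Y\in[0,1]$ and let $Z_0,\dots,Z_n$ be any chain.
\begin{itemize}
\item[\rm(a)] We have $\sum_{i=1}^n\Delta_{\L_{\rm cvx}}(Z_{i-1},Z_i)^{3/2}\le48$.
\item[\rm(b)] For $0<\delta\le1$, at most $15\,\delta^{-3/2}\log_2(16/\delta)$ steps are $\delta$-lossy for $\L_{\rm Lip}$.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
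\begin{enumerate}[label=(\roman*)]
\item The theorem applies even when $I(Y;Z_0)=\infty$.
\item The exponent $3/2$ is optimal in both parts. Indeed, a $[0,1]$-valued loss for $Y\in\{0,1\}$ extends affinely in $y$ to a member of $\L_{\rm cvx}$, so Theorem~\ref{thm-lower} applies with $M=2$.
\end{enumerate}

\begin{proof}
Let $F_i(t)=\PROB(Y>t|Z_i)$, and let $\ell'$ denote the derivative of $\ell\in\L_{\rm Lip}$ in its first argument. Then
\begin{equation}\label{eq-surv}
-L^*_\ell(Y|Z_i)=\EXP\sup_{\alpha\in\A}\Big(-\ell(0,\alpha)-\int_0^1\ell'(t,\alpha)F_i(t)\,dt\Big).
\end{equation}
Countably many actions suffice here, because $C[0,1]$ is separable.

We pass to finite dimension using the orthonormal Haar basis of $L_2[0,1]$. Its level $0$ consists of $n_0=1$ constant function, and its level $j\ge1$ consists of $n_j=2^{j-1}$ wavelets. The coefficient of a function on a wavelet of level $j$ is at most $n_j^{-1/2}/2$ times its oscillation on the support, in absolute value. Thus, for a monotone function with values in $[-1,1]$, the coefficients of levels $0,\dots,\nu$ form a point of the polytope
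\[
\P=\big\{(x_0,\dots,x_\nu):\ x_j\in\R^{n_j},\ \|x_j\|_1\le n_j^{-1/2}\big\}.
\]
Let $V_i\in\P$ be the coefficient vector of $F_i$. Then $\EXP[V_{i-1}|V_i]=V_i$, and the numbers $s_i=\EXP\|V_{i-1}-V_i\|^2$ satisfy
\[
\sum_is_i=\EXP\|V_0\|^2-\EXP\|V_n\|^2\le\int_0^1\operatorname{Var}(F_0(t))\,dt\le\frac14.
\]
Truncation at level $\nu$ averages $F_i$ over intervals of length $2^{-\nu}$, so it changes $F_i$ by at most $2^{-\nu}$ in $L_1$. Therefore \eqref{eq-surv} is within $2^{-\nu}$ of $\EXP f(V_i)$, where $f$ is a finite convex function that depends on $\ell$ and has the form
\[
f(x)=\max_{a\in\C}\big(\ip{a}{x}-f^*(a)\big).
\]
Here $f^*$ is the convex conjugate of $f$, and $\C$ is the Euclidean unit ball. In case (a) the function $\ell'(\cdot,\alpha)$ is monotone, so we may and do take $\C$ to be the intersection of that ball with $\P$.

For $r>0$, consider the Moreau envelope
\[
f_r(x)=\max_{a\in\C}\Big(\ip{a}{x}-f^*(a)-\frac r2\|a\|^2\Big),
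\]
with unique maximizer $a_r(x)$. Strong concavity of the objective gives
\begin{gather}
f_r(x)\le f_r(x')+\ip{a_r(x')}{x-x'}+\frac{\|x-x'\|^2}{2r},\label{eq-moreau}\\
d_r:=\ip{x-x'}{a_r(x)-a_r(x')}\ge r\|a_r(x)-a_r(x')\|^2.\nonumber
\end{gather}
Fix $h>0$. As in the proof of Theorem~\ref{thm-step}, the function $b=f-f_h$ equals $\frac12\int_0^h\|a_r\|^2dr$. Since $\|a_r\|\le1$,
\[
(b(x)-b(x'))^2\le\Big(\int_0^h\sqrt{d_r/r}\,dr\Big)^2\le2\sqrt h\int_0^h\frac{d_r}{\sqrt r}\,dr.
\]
So \eqref{eq-twopoint} holds with $v(x)=2\sqrt h\int_0^ha_r(x)r^{-1/2}dr\in4h\C$.

Let $\Sigma$ be a positive diagonal matrix. Condition \eqref{eq-twopoint} is preserved when $x$ is replaced by $\Sigma x$ and $v$ by $\Sigma^{-1}v$. We apply Lemma~\ref{lem-key} on $\Sigma\P$ and put $\gamma_i=\Gamma(\Sigma V_{i-1})-\Gamma(\Sigma V_i)$. Choose a loss for each step, and let $\delta_i=\EXP f(V_{i-1})-\EXP f(V_i)$ for the corresponding $f$. The lemma and \eqref{eq-moreau} give
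\[
\delta_i\le\frac{s_i}{2h}+4\sqrt{h\,w(\Sigma^{-1}\C)\gamma_i}\,.
\]
If $\delta_i>0$, then $s_i>0$, and the choice $h=s_i/\delta_i$ yields $\delta_i^3\le64\,w(\Sigma^{-1}\C)s_i\gamma_i$. Since $\sum_i\gamma_i\le w(\Sigma\P)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-euclid}
\sum_i\delta_i^{3/2}\le4\sqrt{w(\Sigma^{-1}\C)\,w(\Sigma\P)}\,.
\end{equation}

For (a), let $\Sigma$ be the identity. By \eqref{eq-max},
\[
w(\C)\le w(\P)\le\sum_{j\ge0}\sqrt{2(j+1)/n_j}<12.
\]
Letting $\nu\to\infty$ in \eqref{eq-euclid} and taking the supremum over the losses proves (a).

For (b), let $\Sigma$ multiply level $j$ by $\sqrt{n_j}$. Then
\[
w(\Sigma\P)\le\sqrt2\,(\nu+1)^{3/2},\qquad w(\Sigma^{-1}\C)=\EXP\|\Sigma^{-1}G\|\le\sqrt{\nu+1},
\]
so the right side of \eqref{eq-euclid} is at most $5(\nu+1)$. Take $\nu=\lceil\log_2(4/\delta)\rceil$. Each $\delta$-lossy step then has $\delta_i>\delta/2$ for a suitable loss, and $\nu+1\le\log_2(16/\delta)$. This proves (b).
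\end{proof}

\subsection{Deep learning.}

The input $Z_0$ and the successive layers $Z_1,\dots,Z_n$ of a fixed feedforward network form a chain, whether the layers are deterministic or use independent noise. For $M$ labels and $K\ge M$, Theorem~\ref{thm-chain} and Jensen's inequality give
\[
\frac1n\sum_{i=1}^n\Delta_K(Z_{i-1},Z_i)\le9\,\omega^{1/3}\sqrt J\;n^{-2/3}.
\]
Similarly, the $k$th largest of these excess risks is at most $9\,\omega^{1/3}\sqrt J\,k^{-2/3}$. Neither bound depends on the widths or weights of the network except through $J\le\log M$. The rates that follow from \eqref{eq-squares} are $n^{-1/2}$ and $k^{-1/2}$. We have not optimized the constants, and the new bounds are numerically smaller only for very long chains.

\section{Proof of Theorem~\ref{thm-lower}}\label{sec-proof}

We add features one at a time. At each stage we find a decision problem in which two substantially different actions are often nearly tied. The new feature gives a weak hint about which of the two is better, and it does so only when such a tie occurs.

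Let $m=\lfloor M/2\rfloor$. We use $2m$ labels, indexed by $(\sigma,k)\in\{-1,1\}\times\{1,\dots,m\}$, with the uniform prior $\pi$. For a distribution $p$ on these labels, let
\[
\chi(p)=2m\|p-\pi\|^2=2m\|p\|^2-1
\]
be its chi-square divergence from $\pi$. Put $\epsilon=J/6400$ and $\B=\{p:\chi(p)\le\epsilon\}$, and let
\[
R=\min\big\{\lfloor\log_2K\rfloor,\lceil m/12\rceil\big\}\ge1,\qquad
\tau=40\sqrt{\frac\epsilon{mR}}=\frac12\sqrt{\frac J{mR}}\le\frac12.
\]

\begin{lemma}\label{lem-tie}
There is a random set $A\subset[-1,1]^{2m}$ of at most $K$ vectors with the following property. For each $p\in\B$ and $\eta>0$, with probability at least $\frac1{32}\min\{1,\eta/\tau\}$, there are $a,a'\in A$ such that one of them maximizes $\ip{p}{\cdot}$ over $A$, and $e=(a-a')/2$ satisfies
\begin{equation}\label{eq-tie}
|\ip{p}{e}|\le\frac\eta4,\qquad\ip{p}{e^2}\ge\frac1{128}.
\end{equation}
\end{lemma}

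\begin{proof}
For $\xi\in\{-1,1\}^m$, define $a^\xi$ by $a^\xi_{\sigma,k}=\sigma\xi_k$. Draw $j$ uniformly from $\{0,\dots,R-1\}$, and then draw two independent lists of $2^j$ independent uniform sign vectors. Independently, draw $t$ uniformly from $[-2\tau,2\tau]$. Let $A$ consist of the vectors $a^\xi/2$ for $\xi$ in the first list and $(a^\xi+t)/2$ for $\xi$ in the second. Then $|A|\le2^R\le K$.

Fix $p\in\B$, and put $z_k=p_{1,k}-p_{-1,k}$ and $q_k=p_{1,k}+p_{-1,k}$. Then
\[
\ip{p}{a^\xi}=\ip{z}{\xi},\qquad\|z\|^2\le\frac\epsilon m,\qquad\|q\|^2\le\frac2m.
\]
Let $\xi$ and $\xi'$ now denote the first maximizers of $\ip{z}{\cdot}$ in the two lists, and let $U$ and $U'$ be the maxima.

We first show that $U$ and $U'$ are usually close. Let $\mu_j$ be the expected maximum over a list of length $2^j$, so that $\mu_0=0$. Since $|U-U'|=2\max\{U,U'\}-U-U'$, its conditional expectation given $j$ is $2(\mu_{j+1}-\mu_j)$. Averaging over $j$ and using \eqref{eq-max},
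\[
\EXP|U-U'|=\frac{2\mu_R}R\le2\sqrt{\frac{2\epsilon\log2}{mR}}<\frac\tau{16}.
\]
Hence $\PROB(|U-U'|>\tau)\le1/16$.

We next show that $\xi$ and $\xi'$ often differ on a set of substantial probability. Let $\theta=\sum_kq_k\IND_{\xi_k\ne\xi'_k}$. Given $j$, the vectors $\xi$ and $\xi'$ are i.i.d., with mean $\bar\xi$, say. Thus
\[
\EXP[\theta|j]=\frac12\Big(1-\sum_kq_k\bar\xi_k^2\Big).
\]
The sum on the right is the conditional expectation of $\sum_kq_k\bar\xi_k\xi_k$. Bounding this linear form by its maximum over the first list, and using \eqref{eq-max} and $j<m/12$, we obtain
\[
\sum_kq_k\bar\xi_k^2\le\|q\|\sqrt{2j\log2}\le\sqrt{\frac{\log2}3}<\frac12.
\]
So $\EXP\theta\ge1/4$. As $\theta\le1$, it follows that $\PROB(\theta\ge1/8)\ge1/8$.

With probability at least $1/16$ we therefore have both $|U-U'|\le\tau$ and $\theta\ge1/8$. Given lists for which this holds, the event $|U-U'-t|\le\eta$ has probability at least $\frac12\min\{1,\eta/\tau\}$. On this event take $a=a^\xi/2$ and $a'=(a^{\xi'}+t)/2$. One of them is a maximizer over $A$, and $\ip{p}{e}=(U-U'-t)/4$. Since $|t|\le1$, we have $|e_{\sigma,k}|\ge1/4$ whenever $\xi_k\ne\xi_k'$. Hence $\ip{p}{e^2}\ge\theta/16$, and \eqref{eq-tie} follows.
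\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Set
\[
\rho=\max\big\{2^{16}\delta,\,2^{11}\sqrt{\delta\tau}\big\},\qquad
\kappa=\frac1{64}\min\Big\{1,\frac\rho{64\tau}\Big\},\qquad
n=\Big\lfloor\frac\epsilon{64\kappa\rho^2}\Big\rfloor.
\]
Then $\kappa\rho=2^{10}\delta$. We take $c\le2^{-24}$, which ensures that $\rho\le1/2$.

Write $P_i$ for the posterior given $X^{(1)},\dots,X^{(i)}$, with $P_0=\pi$. We construct the features inductively, maintaining
\begin{equation}\label{eq-budget}
\EXP\chi(P_i)\le32\,i\kappa\rho^2.
\end{equation}
Suppose that $i<n$ features have been constructed. The right side of \eqref{eq-budget} is at most $\epsilon/2$, so $\PROB(P_i\in\B)\ge1/2$. Apply Lemma~\ref{lem-tie} with $\eta=\rho/64$ and average over $P_i$. We obtain a deterministic set $A$ for which the event
\[
E=\{P_i\in\B\text{ and a pair as in Lemma~\ref{lem-tie} exists for }p=P_i\}
\]
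has probability at least $\kappa$. The posterior $P_i$ takes finitely many values. For each value that occurs on $E$, fix such a pair $a,a'$ and the corresponding vector $e$.

Call the stage \emph{active} if $E$ occurs and an independent coin with success probability $\kappa/\PROB(E)$ succeeds. The stage is active with probability exactly $\kappa$, and this event is conditionally independent of $Y$ given the earlier features. If the stage is not active, put $X^{(i+1)}=0$, so that $P_{i+1}=P_i$. If it is active and $Y=y$, let
\[
X^{(i+1)}=\pm1\quad\text{with probability}\quad\frac{1\pm\rho e_y}2.
\]

\emph{Deleting the new feature is $\delta$-lossy.} Consider the loss $\ell(y,\alpha)=(1-\alpha_y)/2$ with action set $A$, and let $f(p)=\max_{\alpha\in A}\ip{p}{\alpha}$. Condition on an active stage with $P_i=p$. The rule that chooses $a$ when $X^{(i+1)}=1$ and $a'$ otherwise has expected payoff
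\[
\ip{p}{\frac{a+a'}2}+\rho\ip{p}{e^2}=f(p)-|\ip{p}{e}|+\rho\ip{p}{e^2}\ge f(p)+\frac\rho{256},
\]
by \eqref{eq-tie}. The conditional expectation of $f(P_{i+1})$ is at least this large. By \eqref{eq-jensen}, deleting $X^{(i+1)}$ increases the minimum risk by at least $\kappa\rho/512=2\delta$.

\smallskip
\emph{The bound \eqref{eq-budget} is maintained.} In an active stage with $P_i=p$, Bayes' formula gives
\[
|P_{i+1}(y)-p_y|=p_y\frac{\rho\,|e_y-\ip{p}{e}|}{1\pm\rho\ip{p}{e}}\le4\rho p_y,
\]
because $|e_y|\le1$ and $\rho\le1/2$. Thus $2m\|P_{i+1}-p\|^2\le16\rho^2(1+\chi(p))\le32\rho^2$. Martingale increments are orthogonal, so $\EXP\chi(P_{i+1})\le\EXP\chi(P_i)+32\kappa\rho^2$. This completes the induction.

\smallskip
After $n$ stages we have $I(Y;X)=\EXP D(P_n\|\pi)\le\EXP\chi(P_n)\le\epsilon/2\le J$. Moreover, for a universal $c_1>0$,
\[
\frac\epsilon{64\kappa\rho^2}=\frac\epsilon{2^{16}\delta\rho}\ge c_1\min\Big\{\frac J{\delta^2},\ (mR)^{1/4}\Big(\frac J{\delta^2}\Big)^{3/4}\Big\}.
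\]
If $c$ is small enough, the right side is at least $1$, so taking the integer part loses at most a factor of $2$. Finally, $m\ge M/3$ and $R\ge\min\{\frac12\log_2K,M/36\}$, so $mR\ge\omega^2/108$. Decreasing $c$ if necessary gives the stated bound on $n$.
\end{proof}

\section{Concluding remarks}\label{sec-concl}

The mutual information bound on the excess risk is tight for one transformation, but with a fixed number of labels it cannot be tight at most steps of a long chain with comparable excess risks. The maximal number of $\delta$-lossy steps has order $\delta^{-3/2}$, and the same holds for regression with convex Lipschitz losses. For chains that lose at most one nat, we determined this number up to universal constants in all parameters.

Two logarithmic gaps remain. Without a restriction on the information lost, the bounds in Corollary~\ref{cor-count}(b) differ by a factor of order $(\log M)^{3/4}$. For Lipschitz losses that need not be convex, we do not know whether the factor $\log(1/\delta)$ in Theorem~\ref{thm-regr}(b) is necessary.

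\end{document}
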